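# A Short Proof of Generic Uniqueness in a Continuous Linear Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maximizing the expectation of a continuous, strictly increasing function $f$ over the probability distributions on $[0,S]$, subject to a feasible upper bound on the expectation of a continuous function $g$. Persico showed that, for $g\circ f^{-1}$ in a dense $G_\delta$ set of continuous functions, there is exactly one solution and it is concentrated on at most two points. We give a short proof of this theorem. The exceptional functions are zeros of countably many explicit continuous functionals, each of which increases by exactly $\varepsilon$ when $\varepsilon t^2$ is added to its argument. This also shows that, for any continuous $g$, the conclusion holds for $g+\varepsilon f^2$ for all but countably many $\varepsilon$.

Keywords: Linear programming, generic uniqueness, divided differences

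JEL number: C60

## 1 The problem

Fix $S>0$ and continuous functions $f,g:[0,S]\to\mathbf R$, with $f$ strictly increasing. Write $\mathcal M$ for the set of Borel probability measures on $[0,S]$. Given a number $C\ge\min g$, the problem is

$$\max_{\mu\in\mathcal M}\int f\,d\mu\qquad\text{s.t.}\quad\int g\,d\mu\le C. \tag{P}$$

The function $g\circ f^{-1}$ is defined on the interval $I=[f(0),f(S)]$. Let $\mathcal X$ be the space of continuous real functions on $I$ with the supnorm, and let $q(t)=t^2$.

**Proposition 1** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal X$, depending only on $I$, with the following property. If $g\circ f^{-1}\in\mathcal G$, then for every $C\ge\min g$ problem P has exactly one solution, and this solution is concentrated on at most two points. Moreover, for each $x\in\mathcal X$, we have $x+\varepsilon q\in\mathcal G$ for all but countably many real $\varepsilon$.*

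Apart from its last sentence, this is the theorem of Persico (2005). We keep his reduction to a question about supporting lines (Section 2). The main simplification is in the proof of genericity (Section 3), where one formula gives both the $G_\delta$ property and density. Beyond elementary analysis, we use only the weak\* compactness of $\mathcal M$ and the fact that two disjoint nonempty convex sets in the plane can be weakly separated by a line.

Several other results are close. Bernard and Contreras (2008) use convex analysis to show that, after a generic perturbation, the minimizing measures of each problem in a finite-dimensional family form a set of dimension at most that of the family. The two-point property below is a one-parameter statement of this kind. Buczolich (2016) studies convex hulls of generic continuous functions through piecewise linear approximations with vertices in general position. Guo and McGoff (2026) prove uniqueness for a generic objective when the linear constraints are held fixed. The device of localizing minimizers in disjoint sets, and showing that a tie occurs at most once along a line of perturbations, is also known; see Cox (2020). We apply it to a max-min of divided differences, which handles supporting lines of all slopes at once.

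## 2 Reduction of problem P to supporting lines

Following Persico, let $\mathcal T$ be the set of those $x\in\mathcal X$ for which some affine function $\ell\le x$ agrees with $x$ at three or more points.

**Lemma 2** *If $x=g\circ f^{-1}$ is not in $\mathcal T$ and $C\ge\min g$, then problem P has exactly one solution, and this solution is concentrated on at most two points.*

**Proof:** The feasible set is nonempty and weak\* compact, so a solution exists. Let $v$ be the optimal value. The convex set

$$K=\left\{\left(\int f\,d\mu-v,\ \ C-\int g\,d\mu\right):\mu\in\mathcal M\right\}$$

does not meet the open positive quadrant. Separating the two sets gives $\alpha,\beta\ge0$, not both zero, with $\alpha u+\beta w\le0$ for all $(u,w)\in K$. Taking $\mu$ to be a point mass, we get

$$h(p):=\alpha\,(f(p)-v)+\beta\,(C-g(p))\le0\qquad\text{for all }p\in[0,S].$$

Every solution $\mu$ satisfies $\int h\,d\mu=\beta\,(C-\int g\,d\mu)\ge0$. Hence all solutions are concentrated on the same set $A=\{p:h(p)=0\}$.

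If $\beta=0$, then $f=v$ on $A$, so $A$ has at most one point. If $\beta>0$, then the affine function $\ell(t)=C+(\alpha/\beta)(t-v)$ lies below $x$ and agrees with it on $f(A)$, so $A$ has at most two points. Since $f$ is injective, at most one probability measure on such a set satisfies $\int f\,d\mu=v$. $\diamondsuit$

This is the standard Fritz John form of the multiplier argument. Allowing $\alpha=0$ covers the case $C=\min g$, where an ordinary Lagrange multiplier need not exist (take $f(p)=p$, $g(p)=p^2$ and $C=0$).

## 3 Construction of the set $\mathcal G$

For $x\in\mathcal X$ and $a<b<c$ in $I$, the second divided difference of $x$ is

$$x[a,b,c]=\frac{x(a)}{(b-a)(c-a)}-\frac{x(b)}{(b-a)(c-b)}+\frac{x(c)}{(c-a)(c-b)}. \tag{1}$$

It is the coefficient of $t^2$ in the polynomial of degree at most two that agrees with $x$ at $a,b,c$. It is therefore unchanged when an affine function is added to $x$, and it increases by $\varepsilon$ when $\varepsilon q$ is added.

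Let $J=(J_1,J_2,J_3)$ range over the triples of nonempty, pairwise disjoint intervals of the form $I\cap[r,s]$, with $r,s$ rational, listed from left to right. There are countably many such triples. Define

$$D_J(x)=\max_{b\in J_2}\ \min_{a\in J_1,\ c\in J_3}x[a,b,c],\qquad\qquad\mathcal G=\bigcap_J\{x\in\mathcal X:D_J(x)\ne0\}. \tag{2}$$

**Lemma 3** *No element of $\mathcal T$ belongs to $\mathcal G$.*

**Proof:** Let $x\in\mathcal T$. Subtracting an affine function changes no $D_J(x)$, so we may assume that $x\ge0$ and that $x$ vanishes at points $a_0<b_0<c_0$. Choose $J$ with $a_0\in J_1$, $b_0\in J_2$ and $c_0\in J_3$. The signs in (1) give

$$x[a,b_0,c]\ \ge\ 0\ \ge\ x[a_0,b,c_0]\qquad\text{for all }a\in J_1,\ b\in J_2,\ c\in J_3.$$

The first inequality shows that $D_J(x)\ge0$, and the second that $D_J(x)\le0$. $\diamondsuit$

**Lemma 4** *The set $\mathcal G$ is a $G_\delta$. For each $x\in\mathcal X$, it contains $x+\varepsilon q$ for all but countably many $\varepsilon$. In particular, it is dense.*

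**Proof:** Fix $J$, and let $\delta>0$ be the smaller of the two gaps between its intervals. Each denominator in (1) is at least $\delta^2$, so $|D_J(x)-D_J(y)|\le3\delta^{-2}\|x-y\|$. Thus $\{D_J\ne0\}$ is open, and $\mathcal G$ is a $G_\delta$. Next,

$$D_J(x+\varepsilon q)=D_J(x)+\varepsilon,$$

so $x+\varepsilon q\in\mathcal G$ unless $\varepsilon$ is one of the countably many numbers $-D_J(x)$. Letting $\varepsilon\to0$ through the other values gives density. $\diamondsuit$

## 4 Conclusion

By Lemmas 2 and 3, if $g\circ f^{-1}\in\mathcal G$ then for every $C\ge\min g$ problem P has a unique solution, concentrated on at most two points. Lemma 4 supplies the remaining assertions, and Proposition 1 is proved.

The original proof obtains the $G_\delta$ property from the convex envelope, its maximal affine pieces and a subsequence argument in the Hausdorff distance. It obtains density separately, from a perturbation tailored to the contact sets of the given function. Formula (2) replaces both arguments, and neither an approximation step nor Baire's theorem is needed. The perturbation is also the same for every function: since $(g+\varepsilon f^2)\circ f^{-1}=g\circ f^{-1}+\varepsilon q$, the conclusion holds for $g+\varepsilon f^2$ whenever $\varepsilon$ avoids a countable set that does not depend on $C$.

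Persico also records that $\mathcal X\setminus\mathcal T$ is itself a dense $G_\delta$. Proposition 1 does not require this, but it follows quickly. The set is dense because it contains $\mathcal G$. For each $J$, consider the points $(x,a,b,c)\in\mathcal X\times J_1\times J_2\times J_3$ such that the affine function agreeing with $x$ at $a$ and $c$ lies below $x$ on $I$ and also agrees with it at $b$. These points form a closed set, and its projection to $\mathcal X$ is closed because $J_1\times J_2\times J_3$ is compact. The union of these countably many projections is $\mathcal T$, so its complement is a $G_\delta$.
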